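# Maximum Rank Association at the High-Dimensional Normal Model: Exact Efficiency and Optimal Detection Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Maximum rank association estimators select the projections of $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ with the largest Spearman or Kendall correlation. We determine the exact limits of the maximum and of the accuracy of the maximizers at the normal model with one nonzero canonical correlation $\rho$. The dimensions grow at the same rate, $p+q=o(n)$, and $\rho$ is of order at most $\sqrt{(p+q)/n}$. The estimators detect the association, and correlate with the true variates, as soon as $n^2\rho^4/(pq)$ has a limit above one. This is the threshold of classical canonical correlation analysis, and no method has a lower one. The limits are unchanged if $o(\sqrt{n(p+q)})$ observations are replaced arbitrarily. Above the threshold, the efficiency relative to the Pearson correlation is never below its fixed-dimension value $3\sqrt3/(2\pi)\approx0.827$. It equals this value beyond a second, explicit threshold, and it tends to one at the detection threshold.

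## 1. Introduction

Two groups of variables are often related by searching for the pair of linear combinations that agree best. Alfons, Croux, and Filzmoser (2017) proposed to measure the agreement by a rank correlation $\hat R$, which leads to

$$\hat\rho=\max_{\|a\|=\|b\|=1}\hat R(a^tX,b^tY).\tag{1}$$

The maximizers are called weighting vectors. For fixed $p$ and $q=1$, those authors computed what the use of ranks costs at the normal model. The Kendall weighting vector has efficiency

$$e_0=\frac{3\sqrt3}{2\pi}\approx0.827,$$

and the efficiency of the Spearman vector tends to the same value as $\rho\to0$. They pointed to data with many variables as a possible application, but did not analyze that case.

With many variables, the first question is whether a method finds the association at all. Maximizing over $p+q$ coefficients creates spurious correlation, and classical canonical correlation analysis (CCA) returns uninformative vectors unless $\rho^4$ exceeds about $pq/n^2$. An efficiency of 0.827 suggests that ranks need 21% more observations to cross this threshold.

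We show that, to first order, they need no more. For the normal model with one nonzero canonical correlation, comparable dimensions and $p+q=o(n)$, we obtain the exact limits of (1) and of the accuracy of the weighting vectors. There are three regimes. Below the classical threshold every method fails. Beyond a second threshold the rank estimators are exactly as accurate as CCA with $e_0n$ observations. In between they are strictly more accurate than that, and their efficiency tends to one at the lower end.

The existing theory for (1) does not resolve this scale. Jin and Cui (2010) treated fixed dimensions. For $q=1$ and growing $p$, Fan et al. (2020) and Ma and Cai (2025) obtained error bounds, but not exact limits for weak signals. Exact high-dimensional limits are known for CCA (Bao et al. 2019; Bykhovskaya and Gorin 2023), which is an eigenvalue problem. The objective in (1) is instead discontinuous and not concave. For related problems on one sphere, Huang, Sellke, and Sun (2026) and Montanari and Zhou (2026) studied the values that efficient algorithms can reach. The latter authors also gave a conjectural formula for the global maximum.

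Our proof identifies (1) with the maximum of a Gaussian field on two spheres, known as a bipartite spherical spin glass. We import two general results on such fields. One is the lower bound of Huang and Sellke (2023, 2024). The other is the upper bound in the Crisanti–Sommers formula, recently established without convexity assumptions (Chen and Mourrat 2026; arXiv:2612.07384). In general these bounds differ. On one sphere, a concavity criterion ensures that they agree (Chen and Sen 2017; Subag 2021). The central step here is a criterion for two spheres, together with a proof that the rank correlations satisfy it for every ratio $p/q$ and every signal strength.

## 2. Definitions and Basic Properties

Put $d=p+q$. We observe $n$ independent copies $(x_j,y_j)$ of $(X,Y)$ and assume the following.

(i) $(X,Y)$ is normal with nonsingular covariance matrix and canonical correlations $\rho,0,\ldots,0$.

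(ii) $d\to\infty$, $d/n\to0$, $p/d\to\gamma_1>0$ and $q/d\to\gamma_2>0$.

(iii) $\rho\sqrt{n/d}\to\theta\in[0,\infty)$.

By affine equivariance we take zero means, $\Sigma_{XX}=I$, $\Sigma_{YY}=I$ and $\Sigma_{XY}=\rho\alpha\beta^t$, with unit vectors $\alpha$ and $\beta$. For a unit vector $a$, the number $(a^t\alpha)^2$ is the squared correlation between $a^tX$ and the true canonical variate. Define

$$\theta_c=(\gamma_1\gamma_2)^{1/4}.$$

### 2.1. Pearson Correlation

Under (i)–(iii), the sample versions of $\Sigma_{XX}$ and $\Sigma_{YY}$ are consistent in operator norm. The sample version of $\sqrt{n/d}\,\Sigma_{XY}$ is, up to a negligible error, $\theta\alpha\beta^t$ plus a matrix of independent $N(0,1/d)$ entries. By Benaych-Georges and Nadakuditi (2012), the squared correlations attained by CCA converge to

$$\mu_i^P(\theta)=\frac{\theta^4-\gamma_1\gamma_2}{\theta^2(\theta^2+\gamma_i)}\quad(\theta>\theta_c),\qquad \mu_i^P(\theta)=0\quad(\theta\le\theta_c).\tag{2}$$

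Here $i=1$ refers to $X$ and $i=2$ to $Y$. No method improves on the threshold $\theta_c$. This follows from a standard second moment argument (see Banks et al. 2018), which we include for completeness.

**Proposition 1.** Assume (i)–(iii) with $\theta<\theta_c$, and let $\alpha,\beta$ be independent and uniform on the unit spheres. Then $E(\hat\alpha^t\alpha)^2\to0$ and $E(\hat\beta^t\beta)^2\to0$ for all estimators of unit norm. Every test of $\rho=0$ whose size tends to zero has power tending to zero.

### 2.2. Spearman and Kendall Correlation

With $u_j=a^tx_j$ and $v_j=b^ty_j$, the two rank correlations are

$$\hat R_S=\frac{3}{n(n^2-1)}\sum_{j,k,l}\operatorname{sign}(u_j-u_k)\operatorname{sign}(v_j-v_l),$$

$$\hat R_K=\binom n2^{-1}\sum_{j<k}\operatorname{sign}(u_j-u_k)\operatorname{sign}(v_j-v_k).$$

From now on, $\hat R(a,b)$ denotes either $\hat R_S$ or $\frac32\hat R_K$, and $\hat\rho$ is its maximum. The factor $3/2$ puts the two on the same scale near independence. We write $(\hat\alpha,\hat\beta)$ for any pair of unit vectors with $\hat R(\hat\alpha,\hat\beta)\ge\hat\rho-o_P(\sqrt{d/n})$.

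The Spearman correlation of a normal pair with correlation $r$ is

$$\kappa(r)=\frac6\pi\arcsin(r/2).$$

Put $c=\kappa'(0)=3/\pi$. Then $\kappa'(1)=2\sqrt3/\pi$, $\kappa''(1)=\kappa'(1)/3$ and $e_0=c^2/\kappa'(1)$.

### 2.3. Arcs and Profiles

The limits are described by an ordinary differential equation. Let $\xi(r)=\kappa(r_1)\kappa(r_2)$, with partial derivatives $\xi_i$ and $\xi_{ij}$. For $r\in[0,1]^2$ and $\sigma>0$, define $\chi_i(r,\sigma)>0$ by

$$\frac{\gamma_1}{\chi_1^2}=\xi_{11}+\sigma\xi_{12},\qquad\frac{\gamma_2}{\chi_2^2}=\xi_{22}+\frac{\xi_{12}}\sigma.\tag{3}$$

Along a curve with slope $\sigma=dr_2/dr_1$, this says that $d\xi_i=\gamma_i\,dr_i/\chi_i^2$. An *arc* is a smooth curve in $[0,1]^2$, with positive finite slope and endpoint $(1,1)$, along which

$$\frac{d\chi_1}{dr_1}=\frac{d\chi_2}{dr_2}=:-\zeta.\tag{4}$$

This is the tree-descending equation of Huang and Sellke (2023).

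Consider a point $r^0$ and numbers $L_1,L_2$ of one of two types.

* **Type 1.** The point $r^0$ is the start of an arc, and $L_i$ is the value of $\chi_i$ there.
* **Type 2.** We have $r^0=(1,1)$, and there is $\sigma>0$ with $0<L_i\le\chi_i(r^0,\sigma)$ for both $i$. Integrals over the arc are then read as zero.

In both cases set

$$\mu_i=r_i^0-L_i^2\,\xi_i(r^0)/\gamma_i.\tag{5}$$

For $\theta\le\theta_c$, we call these data a *profile* if $r^0=(0,0)$, so that $\mu_1=\mu_2=0$. For $\theta>\theta_c$, we call them a profile if

$$\mu_1,\mu_2>0\qquad\text{and}\qquad\frac{\gamma_1\mu_1}{L_1}=\frac{\gamma_2\mu_2}{L_2}=c\theta\sqrt{\mu_1\mu_2}.\tag{6}$$

By (3) at the origin, or by (6), every profile satisfies

$$\sqrt{\gamma_1\gamma_2/(L_1L_2)}=c\max(\theta,\theta_c).\tag{7}$$

**Proposition 2.** A profile exists for every $\theta\ge0$.

## 3. Limiting Association and Detection Threshold

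The main result is the following. All proofs are given in the Appendix.

**Theorem 1.** Assume (i)–(iii), and take any profile for $\theta$. Then, in probability,

$$(\hat\alpha^t\alpha)^2\to\mu_1,\qquad(\hat\beta^t\beta)^2\to\mu_2,\qquad\sqrt{n/d}\;\hat\rho\to\mathcal E(\theta),$$

where

$$\mathcal E(\theta)=c\theta\sqrt{\mu_1\mu_2}+\sum_{i=1}^2\gamma_i\left\{\frac{r_i^0-\mu_i}{L_i}+\int_{\rm arc}\frac{dr_i}{\chi_i}\right\}.\tag{8}$$

In particular:

(a) If $\theta\le\theta_c$, then $\mu_1=\mu_2=0$ and $\mathcal E(\theta)=\mathcal E(0)$.

(b) If $\theta>\theta_c$, then $\mu_1,\mu_2>0$ and $\mathcal E(\theta)>\mathcal E(0)$.

The same limits hold if $o(\sqrt{nd})$ observations are replaced by arbitrary points, chosen with knowledge of the whole sample.

Being limits, $\mu_i=\mu_i(\theta)$ and $\mathcal E(\theta)$ do not depend on the profile chosen. The theorem also holds with a fixed number of further nonzero canonical correlations $\rho_k$, provided that each $\rho_k\sqrt{n/d}$ has a limit smaller than $\theta$ (Section A.4).

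The order of the number of outliers is the best possible. The total variation distance between the model and independence is $O(\rho)$. By maximal coupling, replacing $O_P(n\rho)=O_P(\sqrt{nd})$ observations removes the association altogether.

**Corollary 1.** Assume (i)–(iii) with $\theta>\theta_c$. For uncontaminated data, the permutation test of independence based on $\hat\rho$ has power tending to one at every fixed level. The test that compares $\sqrt{n/d}\,\hat\rho$ with a constant in $(\mathcal E(0),\mathcal E(\theta))$ has both error probabilities tending to zero, even with $o(\sqrt{nd})$ outliers.

## 4. Asymptotic Efficiencies

For $\theta>\theta_c$, define $\mathrm{ARE}_i(\theta)$ by

$$\mu_i^P\big(\theta\sqrt{\mathrm{ARE}_i(\theta)}\big)=\mu_i(\theta).$$

This is the fraction of the sample that CCA needs in order to match the accuracy of the rank estimator. Let $\theta_*$ be the unique solution of

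$$\prod_{i=1}^2\left\{\frac1{1-\mu_i^P(\theta\sqrt{e_0})}-\frac13\right\}=\frac{12}{\pi^2}.\tag{9}$$

The left side equals $4/9$ up to $\theta=\theta_c/\sqrt{e_0}$ and then increases strictly to infinity, so $\theta_*>\theta_c$.

**Theorem 2.** Under (i)–(iii), for both rank correlations and $i=1,2$:

(a) $\mathrm{ARE}_i(\theta)=e_0$ for $\theta\ge\theta_*$;

(b) $\mathrm{ARE}_i(\theta)>e_0$ for $\theta_c<\theta<\theta_*$;

(c) $\mathrm{ARE}_i(\theta)\to1$ as $\theta\downarrow\theta_c$.

Thus the efficiency found by Alfons, Croux, and Filzmoser (2017) is the worst case over all detectable signals in this model.

## 5. Example

For $p=q$ everything is explicit, because the diagonal $r_1=r_2=2\sin\omega$, $0\le\omega\le\pi/6$, is an arc. On it, (3) gives $\chi_i^{-2}=2c^2(1+\omega\tan\omega)/\cos^2\omega$. The level of spurious association is therefore

$$\mathcal E(0)=\frac{6\sqrt2}{\pi}\int_0^{\pi/6}\sqrt{1+\omega\tan\omega}\;d\omega\approx1.0465\sqrt2,$$

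compared with $\sqrt2$ for CCA. Between the two thresholds, (5) and (7) give

$$\frac{\theta^2}{\theta_c^2}=\frac{1+\omega\tan\omega}{\cos^2\omega},\qquad\mu_i=2\sin\omega-\frac{2\omega\cos\omega}{1+\omega\tan\omega}.$$

The ratio $\theta^2/\theta_c^2$ is the sample size in units of the critical sample size.

| $\theta^2/\theta_c^2$ | 1.020 | 1.083 | 1.197 | 1.378 | 1.736 ($\theta=\theta_*$) |
|---|---|---|---|---|---|
| $\mu_i$ (ranks) | 0.003 | 0.021 | 0.067 | 0.149 | 0.304 |
| $\mu_i^P$ (Pearson) | 0.020 | 0.077 | 0.165 | 0.274 | 0.424 |
| ARE | 0.983 | 0.943 | 0.895 | 0.852 | 0.827 |

Near the threshold, $\mu_i\sim\frac{2\sqrt2}{3}(\theta^2/\theta_c^2-1)^{3/2}$, whereas $\mu_i^P$ grows linearly. Fyodorov (2019) found the corresponding exponent, by the replica method, in a signal reconstruction problem.

## 6. Conclusions

Under (i)–(iii), maximum rank association attains the optimal detection threshold, tolerates an optimal order of outliers, and has efficiency at least $e_0$. The results concern global maximizers and near-maximizers. We do not show that the grid algorithm of Alfons, Croux, and Filzmoser (2017) finds one. Dimensions proportional to $n$, nonnormal models and the M-association index are not covered.

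## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$, $p$ or $q$.

### A.1. Properties of Arcs

Parametrize an arc by $r_1$, and put $M_i=r_i-\chi_i^2\xi_i/\gamma_i$. From (3) and (4),

$$\frac{dM_i}{dr_i}=\frac{2\zeta\chi_i\xi_i}{\gamma_i},\qquad\frac{d}{dr_i}\frac{\xi_i}{r_i}=\frac{\gamma_iM_i}{r_i^2\chi_i^2}.\tag{10}$$

We also use $T_i=r_i\kappa''(r_i)/\kappa'(r_i)=r_i^2/(4-r_i^2)\le1/3$. The next lemma is the reason why the upper and lower bounds will agree.

**Lemma 1.** At every point of an arc with $r_1,r_2>0$, we have $\zeta>0$. If also $M_1,M_2\ge0$ at that point, then $\zeta'\ge0$.

*Proof. Step 1: a criterion.* Let $v=(1,\sigma)$ be the velocity of the arc. At the given point put $f(t)=\kappa(r_1+tv_1)$ and $g(t)=\kappa(r_2+tv_2)$. Define, by differentiation at $t=0$,

$$K=f'g',\quad A_1=(f'g)',\quad A_2=(fg')',\quad B_1=(f'g)'',\quad B_2=(fg')'',\quad D=(fg)''''.$$

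These numbers are positive, and $A_i=K+\xi_{ii}v_i^2\ge K$. By (3), $A_i=\gamma_iv_i^2/\chi_i^2$.

In the rest of this step, primes denote derivatives along the arc. Put

$$\ell_i=v_i'/v_i,\qquad z_i=2\zeta v_i/\chi_i,\qquad\delta=K(\ell_1-\ell_2).$$

The expression $A_i=\gamma_iv_i^2/\chi_i^2$ gives $A_i'=A_i(2\ell_i+z_i)$. The expression $A_i=K+\xi_{ii}v_i^2$ gives $A_1'=B_1+2\ell_1A_1-\delta$ and $A_2'=B_2+2\ell_2A_2+\delta$. Hence

$$A_1z_1=B_1-\delta,\qquad A_2z_2=B_2+\delta.\tag{11}$$

So $\sum A_iz_i=B_1+B_2>0$, which proves $\zeta>0$ and $z_i>0$.

Now differentiate $\sum A_iz_i=B_1+B_2$. The right side is $\nabla^3\xi[v,v,v]$ and has derivative $D+3\sum\ell_iB_i$. On the left, $z_i'=2\zeta'v_i/\chi_i+\ell_iz_i+z_i^2/2$. Using (11), we obtain

$$2\zeta'\sum_i\frac{A_iv_i}{\chi_i}=D-\frac32\Big\{\sum_iA_iz_i^2-\frac{2\delta^2}K\Big\}.$$

Let $b_i=B_i/A_i$ and $\bar b=\max(b_1,b_2)$. By (11), $\delta^2/K\ge\delta^2/A_i=A_i(z_i-b_i)^2$. The term in braces is therefore at most

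$$\sum_iA_i(2b_iz_i-b_i^2)\le\sum_iA_i(2\bar b\,b_i-b_i^2)\le(A_1+A_2)\bar b^2.$$

The first inequality uses $z_i>0$ and $\sum A_iz_i=\sum A_ib_i$. It thus suffices to prove

$$D\ge\tfrac32(A_1+A_2)(B_i/A_i)^2,\qquad i=1,2.\tag{12}$$

*Step 2: verification.* By symmetry, take $i=1$. Inequality (12) is invariant under rescaling $f$, $g$ and $t$, so we may assume $f'=g'=f''=1$ at $t=0$. Put $u=f(0)$, $x=g(0)$ and $s=g''(0)$. The derivatives of the arcsine give

$$f'''=3+\frac1{T_1},\quad f''''=15+\frac9{T_1},\quad g'''=\Big(3+\frac1{T_2}\Big)s^2,\quad g''''=\Big(15+\frac9{T_2}\Big)s^3.$$

Write $r_i=2\sin\omega_i$ with $0<\omega_i\le\pi/6$. Then $T_i=\tan^2\omega_i$, and $\kappa\kappa''/\kappa'^2=\omega_i\tan\omega_i$ at $r_i$. Consequently

$$u=\omega_1\tan\omega_1<0.303,\qquad xs=\omega_2\tan\omega_2\ge0.9\,T_2.$$

We have $A_1=1+x$ and $A_2=1+us$, and the condition $M_1\ge0$ reads $T_1(1+x)\ge x$. With $\nu=x/T_1$, this yields

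$$3x\le\nu\le1+x,\qquad0<x\le\tfrac12.$$

Further, $B_1=2+3x+\nu+s$. So $B_1/A_1=b+s/(1+x)$, where $b=(2+3x+\nu)/(1+x)\le10/3$. Leibniz's rule gives

$$D\ge12+15x+9\nu+\frac{4\nu}x+\Big(6+\frac{3.6}x\Big)s+12s^2+42us^3.$$

The left side of (12) minus the right side is thus at least $k_0+k_1s+k_2s^2+k_3s^3$, where

$$\begin{aligned}
k_0&=12+15x+9\nu+\frac{4\nu}{x}-\frac32(2+x)b^2,\\
k_1&=6+\frac{3.6}x-\frac32ub^2-\frac{3(2+x)b}{1+x}\ \ge\ \frac{3.6}x-\frac{10}{1+x}-9.05\ \ge\ -8.6,\\
k_2&=12-\frac{3ub}{1+x}-\frac{3(2+x)}{2(1+x)^2}\ \ge\ 5.9,\\
k_3&=42u-\frac{3u}{2(1+x)^2}\ \ge\ 0.
\end{aligned}$$

For $k_1$ we used that $3.6/x-10/(1+x)$ decreases on $(0,1/2]$.

The coefficient $k_0$ is concave in $\nu$, so it suffices to bound it at the two endpoints. At $\nu=1+x$, the bound $b\le10/3$ gives $k_0\ge4/x+22x/3-25/3\ge10/3$. At $\nu=3x$,

$$k_0=\frac{10}3+\frac{2(1-2x)(13+34x+9x^2)}{3(1+x)^2}\ge\frac{10}3.$$

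Since $8.6^2<4\cdot\frac{10}3\cdot5.9$, the polynomial is positive for $s\ge0$. This proves (12). ∎

*Proof of Proposition 2.* Equation (4) reads $\chi_2'=\sigma\chi_1'$. The coefficient of $\sigma'$ in it is $\partial_\sigma\chi_2-\sigma\,\partial_\sigma\chi_1>0$. Hence (4) is a smooth first-order system for $(r_2,\sigma)$ on a neighborhood of $[0,1]^2\times(0,\infty)$.

Let $\theta>\theta_c$ and $\Lambda=\gamma_1\gamma_2/(c\theta)^2$. Put $\sigma_0=2/(3\kappa'(1))<1$. At $r=(1,1)$ we have $M_1\ge0$ exactly when $\sigma\ge\sigma_0$, and $M_2\ge0$ exactly when $\sigma\le1/\sigma_0$. For each terminal slope in $[\sigma_0,1/\sigma_0]$, solve the system backward from $(1,1)$. Stop as soon as

$$\min(M_1,\;M_2,\;\Lambda-\chi_1\chi_2)\le0.\tag{13}$$

Before stopping, (10) gives $\xi_i/r_i\le\kappa'(1)$. Since $\xi_1\ge c^2r_2$ and $\xi_2\ge c^2r_1$, it follows that $e_0\le r_2/r_1\le1/e_0$. The condition $M_1\ge0$ reads

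$$\sigma\xi_{12}\ge(1-T_1)\,\xi_1/r_1,\tag{14}$$

and the right side is at least $\frac23c^2e_0$. Together with the analogue for $M_2$, this confines $\sigma$ to a fixed compact subset of $(0,\infty)$. The solution therefore continues until it stops or reaches the origin. At the origin, $\chi_1\chi_2=\gamma_1\gamma_2/(c\theta_c)^2>\Lambda$. So it stops at a point $r^0\in(0,1]^2$.

By Lemma 1 and (10), the three quantities in (13) decrease strictly in the backward direction. Hence the stopping state depends continuously on the terminal slope. At the stopping state, $\gamma_1M_1/\chi_1-\gamma_2M_2/\chi_2$ is negative for the slope $\sigma_0$ and positive for $1/\sigma_0$. Choose a slope for which it vanishes.

Then $M_1$ and $M_2$ are both zero or both positive. If both were zero, multiplying the equality case of (14) by its analogue would give

$$\xi_{12}=(1-T_1)(1-T_2)\frac{\kappa(r_1)\kappa(r_2)}{r_1r_2}<\xi_{12},$$

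because $\kappa(r)\le r\kappa'(r)$. So both are positive, and $\chi_1\chi_2\ge\Lambda$.

If $r^0\ne(1,1)$, then $\chi_1\chi_2=\Lambda$, and $L_i=\chi_i$ gives a profile of type 1. If $r^0=(1,1)$, note that $\gamma_i\mu_i/L_i=\gamma_i/L_i-\kappa'(1)L_i$ increases strictly to infinity as $L_i$ decreases to zero. Decrease $L_1,L_2$ from $\chi_1,\chi_2$, keeping these two quantities equal, until $L_1L_2=\Lambda$. This gives a profile of type 2.

For either type, (3) and (7) imply

$$\kappa'(r_1^0)\kappa'(r_2^0)\le\frac{\sqrt{\gamma_1\gamma_2}}{L_1L_2}=\frac{c^2\theta^2}{\theta_c^2}.\tag{15}$$

Thus $r^0\to0$ as $\theta\downarrow\theta_c$. The slopes stay in a fixed compact set, so a subsequence of the arcs converges to an arc that starts at the origin. This is a profile for every $\theta\le\theta_c$. ∎

### A.2. Reduction to a Gaussian Field

Let $H$ be the centered Gaussian field on the product of the two unit spheres with

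$$E\,H(a,b)H(a',b')=\xi(a^ta',b^tb').$$

For $m\in[-1,1]^2$, let $S(m)=\{(a,b):a^t\alpha=m_1,\ b^t\beta=m_2\}$ and $G_d(m)=d^{-1/2}E\max_{S(m)}H$.

**Lemma 2.** The functions $G_d$ are equicontinuous, and uniformly in $m$,

$$\sqrt{n/d}\,\max_{S(m)}\hat R=c\theta m_1m_2+G_d(m)+o_P(1).$$

This remains true after replacing $o(\sqrt{nd})$ observations.

*Proof.* Replacing $k$ observations changes $\hat R$ by at most $Ck/n$, uniformly in $(a,b)$. So it suffices to treat uncontaminated data.

*Step 1: linearization.* Up to $O(1/n)$, $\hat R(a,b)$ is a U-statistic of order two or three with a bounded kernel. On $S(m)$ its mean is $c\rho m_1m_2+O(\rho^3)$. The kernels are built from signs of linear functions, so their uniform $L^2$ covering numbers are at most $(C/\epsilon)^{Cd}$. The same holds for their conditional expectations (Nolan and Pollard 1987).

For a bounded class, the degenerate Hoeffding component of order $k$ has expected supremum at most $Cn^{-k/2}\int_0^1\{1+\log N(\epsilon)\}^{k/2}d\epsilon$, where $N$ is the uniform covering number (Chen and Kato 2020, sec. 5). For $k=2,3$ this is $O(d/n)$.

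Let $J(u)=\sqrt3\{2\Phi(u)-1\}$, with $\Phi$ the standard normal distribution function. At independence, the first-order Hoeffding term of either statistic is the average of $f_{ab}(x,y)=J(a^tx)J(b^ty)$. The model is within total variation distance $C\rho$ of independence, so the actual first-order function differs from $f_{ab}$ by at most $C\rho$ everywhere. By the entropy bound, the centered average of this difference has expected supremum at most $C\rho\sqrt{\log(1/\rho)}\sqrt{d/n}$. Hence, uniformly in $(a,b)$,

$$\sqrt{n/d}\,\hat R=c\theta m_1m_2+Z+o_P(1),\qquad Z(a,b)=\frac1{\sqrt{nd}}\sum_{j=1}^n\{f_{ab}(x_j,y_j)-Ef_{ab}\}.$$

*Step 2: continuity.* The function $J$ is bounded and Lipschitz. So both $Z$ and $H/\sqrt d$ have sub-Gaussian increments with parameter $C/\sqrt d$ times the Euclidean distance. By Dudley's inequality, their expected maximal oscillation over distance $\eta\le1/2$ is at most $C\eta\sqrt{\log(1/\eta)}$. The sets $S(m)$ and $S(m')$ are within Hausdorff distance $C\|m-m'\|^{1/2}$. This gives equicontinuity and reduces the claim to a fixed $m$. By bounded differences, $\max_{S(m)}Z$ has variance at most $C/d$, so it remains to compare expectations.

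*Step 3: Lindeberg replacement* (as in Chatterjee 2005). Take an $\eta$-net $\mathcal N$ of $S(m)$ with at most $(C/\eta)^d$ points. The function

$$F(z)=\frac1{\lambda d}\log\sum_{t\in\mathcal N}e^{\lambda dz_t}$$

is within $\lambda^{-1}\log(C/\eta)$ of $\max_{\mathcal N}z$. Replace the $n$ summands of $Z$, one at a time, by independent copies of $H/\sqrt{nd}$.

With the other summands fixed, a summand $w/\sqrt{nd}$ contributes $(\lambda d)^{-1}\log\langle e^{sw}\rangle$ to $F$. Here $s=\lambda\sqrt{d/n}$, and $\langle\cdot\rangle$ is an average over $\mathcal N$ with weights independent of $w$. For $0\le s\le1$, Jensen's inequality bounds the third derivative of $\log\langle e^{sw}\rangle$ by $8\langle|w|^3e^{|w|}\rangle\langle e^{|w|}\rangle$ in absolute value. This has expectation at most $C$ for both kinds of summand.

Both kinds are centered. Their covariances agree at $\rho=0$, since $E\,J(a^tX)J(a'^tX)=\kappa(a^ta')$, and therefore differ by at most $C\rho$. By Taylor's formula, the total change in $EF$ is at most

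$$\frac{Cn}{\lambda d}(\rho s^2+s^3)=C\big(\lambda\rho+\lambda^2\sqrt{d/n}\big)\to0.$$

Let $\lambda\to\infty$ and then $\eta\to0$. ∎

### A.3. The Maximum of the Gaussian Field

Let $\psi(r_1,r_2)$ be a power series with nonnegative coefficients and no constant term, convergent near $[-1,1]^2$. Let $H_\psi$ be the centered Gaussian field with covariance $\psi(a^ta',b^tb')$, and put $\Gamma_d(\psi)=d^{-1/2}E\max H_\psi$. We use two known results. All paths below are coordinatewise nondecreasing and absolutely continuous on $[0,1]$.

**Lower bound** (Huang and Sellke 2023, eqs. (1.6)–(1.7) and Theorem 2; 2024, Theorem 1). Let $\phi$ be a path in $[0,1]^2$ ending at $(1,1)$, and let $\tau$ be a path in $[0,1]$. With $Y_i=(1-\tau)\psi_i(0)+\tau\psi_i(\phi)$,

$$\liminf\Gamma_d(\psi)\ge\sum_i\sqrt{\gamma_i}\left\{\sqrt{\phi_i(0)\psi_i(0)}+\int_0^1\sqrt{\phi_i'Y_i'}\,dt\right\}.\tag{16}$$

**Upper bound** (the Crisanti–Sommers formula; Chen and Mourrat 2026 and arXiv:2612.07384, following Bates and Sohn 2022 and Mourrat 2023). Let $\phi$ be a path from $(0,0)$ to $(1,1)$. Let $z:[0,1]\to[0,1]$ be nondecreasing and equal to one on $[t_*,1]$, where $\phi_i(t_*)<1$ for both $i$. Put $\Delta_i(t)=\int_t^1z\,d\phi_i$. For $\lambda>0$ and the uniform probability measure $P$ on the product of spheres,

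$$\limsup\frac1dE\log\int e^{\lambda\sqrt dH_\psi}dP\le\sum_i\frac{\gamma_i}2\left\{\int_0^{t_*}\frac{d\phi_i}{\Delta_i}+\log\Delta_i(t_*)\right\}+\frac{\lambda^2}2\int_0^1z\,d\psi(\phi).\tag{17}$$

We have adapted the conventions of these sources in three routine ways.

* By rotation invariance, a linear term in $\psi$ is asymptotically equivalent to their deterministic external field, with squared strength $\psi_i(0)/\gamma_i$.
* Smooth paths and polynomial $\psi$ suffice, by approximation. Dropping a tail $\tilde\psi$ of the series changes $\Gamma_d$ by at most $C\|\nabla\tilde\psi(1,1)\|^{1/2}$.
* Huang and Sellke maximize over balls. Shrinking a radius shrinks the coefficients of $\psi$, so balls and spheres give asymptotically the same maximum, by the Sudakov–Fernique inequality and concentration.

We need (17) as $\lambda\to\infty$. Let $r$ be a path from $(0,0)$ to $(1,1)$. Let $\zeta\ge0$ be bounded and nondecreasing, and let $\chi_i>0$ satisfy $d\chi_i=-\zeta\,dr_i$. Then

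$$\limsup\Gamma_d(\psi)\le\frac12\sum_i\left\{\chi_i(0)\psi_i(0)+\int\chi_i\,d\psi_i(r)+\gamma_i\int\frac{dr_i}{\chi_i}\right\}.\tag{18}$$

To see this, let $\phi_i$ first follow $(1-\chi_i(1)/\lambda)r_i$ with $z=\zeta/\lambda$, and then go straight to $1$ with $z=1$. On the first part, $\lambda\Delta_i\to\chi_i$ uniformly. The right side of (17), divided by $\lambda$, tends to

$$\frac12\sum_i\Big\{\gamma_i\int\frac{dr_i}{\chi_i}+\chi_i(1)\psi_i(1,1)\Big\}+\frac12\int\zeta\,d\psi(r).$$

Integration by parts turns this into the right side of (18). On the left of (17), restrict the integral to the $\eta$-neighborhood of the maximizer, which has measure at least $(\eta/C)^d$. By the oscillation bound, the left side divided by $\lambda$ is at least $\limsup\Gamma_d(\psi)-C\eta\sqrt{\log(1/\eta)}-\lambda^{-1}\log(C/\eta)$. This proves (18).

**Lemma 3.** For any profile there is $c_0>0$ such that, for all $m\in[-1,1]^2$,

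$$\limsup G_d(m)\le\mathcal E(\theta)-\sum_i\frac{\gamma_im_i^2}{2L_i}-c_0\sum_i(m_i^2-\mu_i)^2.\tag{19}$$

Moreover,

$$\liminf G_d(\sqrt{\mu_1},\sqrt{\mu_2})\ge\mathcal E(\theta)-c\theta\sqrt{\mu_1\mu_2}.\tag{20}$$

*Proof of (19).* Let $r$ go straight from the origin to $r^0$, with $\zeta=0$ and $\chi_i=L_i$, and then follow the arc. On the arc, $M_i$ starts at $\mu_i\ge0$ and increases by (10). So $\zeta$ is nondecreasing on the whole path, by Lemma 1. Hence (18) applies, and it still applies with $\chi_i+\delta_i$ in place of $\chi_i$, for small constants $\delta_i$.

Add $h_1g_1^ta+h_2g_2^tb$ to $H$, where $g_1,g_2$ are independent standard normal vectors and $h_i\ge0$. The covariance becomes $\psi=\xi+h_1^2r_1+h_2^2r_2$. Restrict the maximum to vectors with inner products $|m_i|$ with $g_i/\|g_i\|$. By rotation invariance,

$$\Gamma_d(\psi)\ge G_d(m)+\sum_ih_i|m_i|\sqrt{\gamma_i}+o(1).$$

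With $h_i=\sqrt{\gamma_i}|m_i|/(L_i+\delta_i)$, inequality (18) gives $\limsup G_d(m)\le U(\delta)$, where

$$U(\delta)=\frac12\sum_i\left\{\int(\chi_i+\delta_i)\,d\xi_i+\gamma_i\int\frac{dr_i}{\chi_i+\delta_i}-\frac{\gamma_im_i^2}{L_i+\delta_i}\right\}.$$

Use $d\xi_i=\gamma_i\,dr_i/\chi_i^2$ on the arc, together with (5) and (6). This yields

$$U(0)=\mathcal E(\theta)-\sum_i\frac{\gamma_im_i^2}{2L_i},\qquad\frac{\partial U}{\partial\delta_i}(0)=\frac{\gamma_i(m_i^2-\mu_i)}{2L_i^2}.$$

The second derivatives of $U$ are bounded near zero, uniformly in $m$. Taking $\delta_i=-\eta(m_i^2-\mu_i)$ with a small fixed $\eta>0$ proves (19).

*Proof of (20).* The set $S(\sqrt{\mu_1},\sqrt{\mu_2})$ is a product of two spheres. Up to a centered random constant, the restriction of $H$ to it is $H_\psi$ with

$$\psi(\phi)=\xi(r)-\xi(\mu),\qquad r_i=\mu_i+(1-\mu_i)\phi_i.$$

In the variables $r$, the right side of (16) becomes

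$$\sum_i\sqrt{\gamma_i}\left\{\sqrt{(r_i(0)-\mu_i)\xi_i(\mu)}+\int\sqrt{r_i'V_i'}\,dt\right\},\qquad V_i=(1-\tau)\xi_i(\mu)+\tau\xi_i(r).\tag{21}$$

Following the arc with $\tau=1$ contributes $\sum\gamma_i\int_{\rm arc}dr_i/\chi_i$. This settles the case $\theta\le\theta_c$.

For $\theta>\theta_c$, we precede the arc by a root-finding path in the sense of Huang and Sellke. Consider

$$\mathcal T_\tau(r)_i=\mu_i+\frac{L_i^2}{\gamma_i}\{(1-\tau)\xi_i(\mu)+\tau\xi_i(r)\}.$$

On the box $\mu\le r\le r^0$, this map is nondecreasing in $r$ and $\tau$. It sends the box into itself, because $\mathcal T_1(r^0)=r^0$. Let $v=(1,\sigma)$, with $\sigma$ the slope attached to $r^0$. By (3),

$$(\nabla^2\xi(r^0)v)_i\le\gamma_iv_i/L_i^2.$$

The entries of $\nabla^2\xi$ are nonnegative and nondecreasing. So for $\tau<1$, the map $\mathcal T_\tau$ is a contraction in the norm $\max_i|w_i|/v_i$. Its fixed point $r(\tau)$ is smooth and nondecreasing in $\tau$.

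As $\tau\uparrow1$, $r(\tau)$ tends to a fixed point of $\mathcal T_1$. Since $\xi_{12}$ is strictly increasing in each variable, $\mathcal T_1$ moves every other point of the box strictly closer to $r^0$. The limit is therefore $r^0$.

Along this path, $V_i=\gamma_i(r_i-\mu_i)/L_i^2$. Its contribution to (21), including the initial term, is $\sum\gamma_i(r_i^0-\mu_i)/L_i$. Adding the contribution of the arc gives (20). ∎

### A.4. Proof of Theorem 1

By (7) and the arithmetic–geometric mean inequality, $c\theta m_1m_2\le\sum\gamma_im_i^2/(2L_i)$. By equicontinuity, (19) holds uniformly in $m$. Lemma 2 then gives, uniformly in $m$,

$$\sqrt{n/d}\,\max_{S(m)}\hat R\le\mathcal E(\theta)-c_0\sum_i(m_i^2-\mu_i)^2+o_P(1).$$

Lemma 2 and (20) give $\sqrt{n/d}\,\hat\rho\ge\mathcal E(\theta)-o_P(1)$. The three limits follow, with or without outliers.

Part (a) holds because one profile serves all $\theta\le\theta_c$. For (b), apply (20) with that profile, and (19) at $m=0$ with a profile for $\theta$. This gives $\mathcal E(0)\le\mathcal E(\theta)-c_0(\mu_1^2+\mu_2^2)$.

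Finally, suppose that there is a fixed number of nonzero canonical correlations, with scaled limits $\theta=\theta_1>\theta_2\ge\cdots$. Let $m_i$ now be the vector of inner products with the canonical vectors. Lemma 2 holds by the same proof, with mean term $c\sum_k\theta_km_{1k}m_{2k}\le c\theta\|m_1\|\|m_2\|$.

The new set $S(m)$ lies in a rotated copy of $S(\|m_1\|,\|m_2\|)$, so (19) applies to it. The proof of (20) applies with $m_{ik}=0$ for $k\ge2$. At near-maximizers, therefore, $\|m_i\|^2\to\mu_i$, and the inequality for the mean term becomes an equality in the limit. This forces $m_{ik}\to0$ for $k\ge2$. ∎

### A.5. Proof of Theorem 2

Let $\theta>\theta_c$ and $\Theta=e_0\theta^2$. Since $\chi_i$ decreases strictly along the arc,

$$\kappa'(1)=\xi_i(r^0)+\int_{\rm arc}\frac{\gamma_i\,dr_i}{\chi_i^2}\ge\frac{\gamma_i(1-\mu_i)}{L_i^2},$$

with equality exactly when $r^0=(1,1)$. Eliminating $L_i$ by (6) turns this into

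$$\frac1{\mu_1}\le1+\frac{\gamma_1}{\Theta\mu_2},\qquad\frac1{\mu_2}\le1+\frac{\gamma_2}{\Theta\mu_1}.\tag{22}$$

Substitute one inequality into the other. If $r^0=(1,1)$, we obtain $\mu_i=\mu_i^P(\sqrt\Theta)$. Otherwise we obtain $\mu_i>\mu_i^P(\sqrt\Theta)$.

It remains to decide when $r^0=(1,1)$ is possible. In that case (5) and (6) hold exactly when $\mu_i=\mu_i^P(\sqrt\Theta)>0$ and $L_i^2=\gamma_i(1-\mu_i)/\kappa'(1)$. The remaining requirement, $L_i\le\chi_i(r^0,\sigma)$, reads

$$\frac1{1-\mu_1}-\frac13\ge\sigma\kappa'(1),\qquad\frac1{1-\mu_2}-\frac13\ge\frac{\kappa'(1)}\sigma.$$

Since $\kappa'(1)^2=12/\pi^2$, a suitable $\sigma$ exists exactly when $\theta\ge\theta_*$. This proves (a) and (b).

By (15), $\mu_i\le r_i^0\to0$ as $\theta\downarrow\theta_c$. Hence $\theta\sqrt{\mathrm{ARE}_i(\theta)}\to\theta_c$, which is (c). ∎

### A.6. Proofs of Proposition 1 and Corollary 1

Let $E_0$ denote expectation under independence. By Mehler's formula, the likelihood ratio of one observation is $\sum_k\rho^kh_k(\alpha^tx)h_k(\beta^ty)$, where $h_k$ are the orthonormal Hermite polynomials.

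*Proposition 1.* Let $\mathcal L_{\alpha\beta}$ be the likelihood ratio of the sample. For an independent copy $(\alpha',\beta')$, put $r=\alpha^t\alpha'$ and $s=\beta^t\beta'$. Then

$$W:=E_0\,\mathcal L_{\alpha\beta}\mathcal L_{\alpha'\beta'}=(1-\rho^2rs)^{-n}\le\exp\{(\theta^2+o(1))\,d\,|rs|\}.$$

The density of $(r,s)$ is at most $C\sqrt{pq}\exp\{-(p-3)r^2/2-(q-3)s^2/2\}$. Since $\theta^2<\sqrt{\gamma_1\gamma_2}$, the moment $EW^{1+\eta}$ is bounded for some $\eta>0$.

The averaged likelihood ratio has second moment $EW$, so the claim on tests follows from the Cauchy–Schwarz inequality. For estimation,

$$E(\hat\alpha^t\alpha)^2\le E_0\big\|E_{\alpha\beta}[\mathcal L_{\alpha\beta}\,\alpha\alpha^t]\big\|_F\le\{E(r^2W)\}^{1/2}\to0$$

by Hölder's inequality. The same argument applies to $\hat\beta$. ∎

*Corollary 1.* The second claim is immediate from Theorem 1. For the first, permute the $y_j$ uniformly at random, and let $\mathcal L$ be the likelihood ratio of the resulting sample with respect to independence. This is the broken sample model of Bai and Hsing (2005). By orthonormality,

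$$E_0\mathcal L^2=\frac1{n!}\sum_{\Pi}\ \sum_{k\in\mathbb N_0^n:\ k\circ\Pi=k}\rho^{2(k_1+\cdots+k_n)}\le\prod_{j\ge1}(1-\rho^{2j})^{-1}\to1.$$

Indeed, the middle expression counts each orbit of $k$ under permutations once, and the orbits are the integer partitions with at most $n$ parts.

So the permuted sample is within total variation distance $o(1)$ of a sample with $\rho=0$. By Theorem 1, its scaled maximum tends to $\mathcal E(0)$ in probability. By Markov's inequality, so does every fixed quantile of the permutation distribution. The observed statistic tends to $\mathcal E(\theta)>\mathcal E(0)$. ∎
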